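# Denoising distances without right angles: the sharp rate on Finsler manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Jiradilok and Mossel showed that the distances between $n$ random points of a $d$-dimensional Riemannian manifold can be recovered from one noisy observation per pair with error about $n^{-2/(d+5)}$. For $d>5$ this is below the sample spacing $n^{-1/d}$. Their method is built on right triangles. We ask what is possible on a Finsler manifold, where the tangent norms need not come from inner products, and we determine the optimal exponent. If each vertex has about $k$ observations, the minimax uniform error is
$$\max\{k^{-1/2},\,(nk)^{-1/(d+1)}\}$$
up to a factor $k^{o(1)}$. This exponent is attained in polynomial time without knowledge of the link function, provided the link has a Lipschitz derivative. For dense graphs and $d\ge3$ the rate is $n^{-2/(d+1)}$, which is below the sample spacing. The upper bound also covers Riemannian manifolds of bounded curvature, where it improves the known exponent in every dimension.

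## 1. Introduction

Sample $n$ points from an unknown $d$-dimensional space. For each pair, observe a noisy function of their distance, such as the presence of an edge in a soft random geometric graph. The task is to estimate all the distances. Averaging over small balls gives errors larger than the sample spacing $n^{-1/d}$ [HJM24, HJM25, FMR25].

Huang, Jiradilok and Mossel [HJM26a] passed this *volumetric barrier* by averaging over thin rings orthogonal to a geodesic. By Pythagoras' theorem, a ring of radius $\xi$ has bias only $\xi^2$. Their analysis relies on the law of cosines in model spaces.

Many natural distances have no law of cosines. For example, travel times in an anisotropic elastic medium are modelled by Finsler metrics [dHILS23]. A Finsler metric is also much less rigid than a Riemannian one, since it can be altered in one direction without being altered in nearby directions. This suggests two questions. Can the barrier be passed without an inner product? If so, where is the true limit?

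We answer both. In the dense case with $d\ge3$, the limit is $\xi^2=n^{-2/(d+1)}$. This is the scale at which a ring of radius $\xi$ and thickness $\xi^2$ contains a single sample point.

### 1.1 Formal statements of the main results

**Setting.** Fix $d\ge2$ and $\Lambda\ge2$. Write $|xy|$ for the latent distance.

1. The space $M$ satisfies Assumption 2.1. This includes Riemannian manifolds with bounded curvature and injectivity radius bounded below. It also includes reversible Finsler manifolds with uniformly convex norms and two bounded derivatives (Proposition 3.3).
2. The points $X_1,\dots,X_n$ are independent samples from a lower Ahlfors regular measure $\mu$.
3. The link $p$ is non-increasing. Near zero its derivative is negative and Lipschitz (Assumption 2.2).
4. We observe $Z_{uv}=B_{uv}\widetilde Z_{uv}$ for $u<v$. The masks $B_{uv}$ are independent Bernoulli$(s)$ variables, independent of everything else. Given the points, the $\widetilde Z_{uv}$ are independent and $\Lambda$-subgaussian, with means $p(|X_uX_v|)$.

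Put $k=sn$. As in [HJM26a], assume $k\ge(\log n)^{\log\log n}$. Define
$$\varepsilon_*=\max\{k^{-1/2},\,(nk)^{-1/(d+1)}\}.$$

**Theorem 1.1 (Distance denoising).** *For every $\tau>0$ there is an algorithm which, given $Z,s,d,\Lambda$, runs in time $n^{O(d)}$ and returns $\hat d$ such that*
$$\max_{u,v}\Big|\hat d(u,v)-\frac{|X_uX_v|}{\operatorname{diam}M}\Big|\le k^{\tau}\varepsilon_*$$
*with probability $1-n^{-\omega(1)}$, uniformly over the setting above. If $p$ is known, the distances $|X_uX_v|$ themselves can be estimated with this accuracy.*

**Theorem 1.2 (Lower bound).** *Let $\Lambda$ be large in terms of $d$. Take $M=\mathbb R^d/\mathbb Z^d$, Lebesgue measure, Bernoulli edges and $p(t)=(1+e^{-t})/4$. There is $c>0$ such that, for all large $n$ and every estimator $\hat d$, some smooth reversible Finsler metric satisfying Assumption 2.1 gives*
$$\mathbb P\Big(\inf_{R>0}\max_{u,v}\big|R\,\hat d(u,v)-|X_uX_v|\big|\ge c\,\varepsilon_*\Big)\ge\frac13 .$$

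The table compares the dense case, ignoring factors $n^{o(1)}$.

| Reference | Latent space | Link | Error |
|---|---|---|---|
| [FMR25] | geodesic, with a separation condition | unknown, bi-Lipschitz | $n^{-1/(2d+2)}$ |
| [HJM26b] | geodesic | known, locally bi-Lipschitz | $n^{-1/(d+2)}$ |
| [HJM26a] | Riemannian | unknown, locally bi-Lipschitz | $n^{-2/(d+5)}$ |
| Theorem 1.1 | Riemannian or Finsler | unknown, locally $C^{1,1}$ | $n^{-\min\{1/2,\,2/(d+1)\}}$ |

**Remark 1.3 (The volumetric barrier).** We have $\varepsilon_*=o(n^{-1/d})$ exactly when $k\gg n^{2/d}$. So the barrier can be passed when $k\ge n^{2/d+\eta}$ for a fixed $\eta>0$, and it cannot be passed when $k=O(n^{2/d})$. The guarantee of [HJM26a] needs $k$ above $n^{(d+5)/(2d)}$, together with a cluster generating algorithm. No such algorithm is assumed here.

**Remark 1.4 (Limitations).** Compared with [HJM26a], we require one more derivative of the link, our running time is larger, and we lose $k^\tau$ instead of a power of $\log n$. The lower bound $k^{-1/2}$ holds on the flat torus. Hence our exponent is also optimal for Riemannian manifolds when $k\le n^{2/(d-1)}$, which always holds for $d\le3$. Outside this range Theorem 1.2 uses non-Riemannian metrics, and we claim no optimality for the Riemannian subclass.

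### 1.2 Related work

Reconstruction from noisy intrinsic distances was studied in [FILN20], and reconstruction from random geometric graphs in [HJM24, HJM25]. The latter paper also proves a Riemannian lower bound of order roughly $n^{-6/d}$. The results of [FMR25, HJM26b] cover much more general spaces, but their errors remain above $n^{-1/d}$. We know of no earlier bound below the sample spacing for Finsler manifolds.

Several tools below are borrowed.

- The statistic of Lemma 4.2 sharpens the cluster-difference proxy of [HJM25, HJM26a].
- Our lenses are a metric version of the ring slabs of [HJM26a], and Lemma 7.1 is the shortest-path extension used there.
- Calibration by bisection is from [FMR25]; see also [LG15].
- Lemma 4.1 combines low-rank denoising [Cha15] with the inner-product comparison of [FMR25].

The new parts are the induction on length in Section 5 and the matching lower bound.

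### 1.3 Proof overview

*From rings to tubes.* Take $s=1$ and a tube of width $\xi$ around a geodesic. For well-separated points of the tube, distance equals the difference of their positions along it, up to $O(\xi^2)$. The tube contains about $(n\xi^{d-1})^2$ pairs, so averaging over them has noise $\xi^2$ when $n\xi^{d+1}\approx1$.

There are two obstacles. Finding the tube already requires distances to accuracy $\xi^2$. Also, an average over the tube does not give the distance between two specified points.

*Induction on length.* Suppose distances up to $L$ are known with error $\xi^2$. We can then follow a geodesic for length $L$ with error $\xi^2$, and locate long geodesics up to an angle $\xi/\sqrt L$.

To measure a somewhat longer distance $|xy|$, we slide both points a length $L$ toward a distant thin set, called a *beam*. We then compare their numbers of edges to the beam. By the triangle inequality, the difference is largest when the beam lies on the continuation of $xy$. Maximizing over beams therefore gives a monotone function of $|xy|$, still with error $O(\xi^2)$.

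*Counting observations.* A sliding point can be thickened to width $\xi$, because linear errors cancel at a barycenter. It then meets about $nL\xi^{d-1}$ vertices. The beam contains about $n(\xi/\sqrt L)^{d-1}$ vertices. The product is $n^2\xi^{2d-2}L^{(3-d)/2}$. For $d\ge3$, every scale therefore has at least as many observations as the full tube.

*Lower bound.* We slow down travel inside one tube, and only in directions within angle $\xi$ of its axis. Only a fraction $\xi^{2d-2}$ of all pairs is affected.

**Organization of the paper.** Sections 2 and 3 contain the assumptions and the geometric tools. Section 4 treats very short distances. Sections 5–7 carry out the induction, and Section 8 proves the lower bound. Two proofs are deferred to the appendices.

## 2. Model, assumptions, and basic events

A *segment* is a unit-speed shortest path starting at time $0$. Put $r_0=1/\Lambda$.

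**Assumption 2.1 (Space).** $M$ is a compact geodesic space with $2r_0\le\operatorname{diam}M\le\Lambda$, and the following hold.

**(M1)** Every segment of length at most $r_0$ is the initial part of a segment of length $r_0$.

**(M2)** Any two segments $\gamma,\sigma$ of length $r_0$ with the same starting point have an "angle" $\angle=\angle(\gamma,\sigma)=\angle(\sigma,\gamma)\ge0$ such that, up to a factor $\Lambda$,
$$|\gamma(\rho)\sigma(\rho)|\asymp\rho\,\angle,\qquad t+|\gamma(t)\sigma(\rho)|-\rho\asymp t\,\angle^2\qquad(0<2t\le\rho\le r_0).$$

**(M3)** Each ball $B(z,r_0)$ has a $\Lambda$-bi-Lipschitz chart into $\mathbb R^d$. It sends $z$ to $0$, and its image contains $B(0,r_0/\Lambda)$. For each $b\in B(z,r_0)$, the function $x\mapsto|bx|$ is $C^1$ off $b$ in this chart, and its gradient has local Lipschitz constant at most $\Lambda/|bx|$.

**Assumption 2.2 (Measure and link).** We have $\mu(B(x,\rho))\ge\rho^d/\Lambda$ for all $x$ and all $\rho\le r_0$. The link $p:[0,\operatorname{diam}M]\to[-\Lambda,\Lambda]$ is non-increasing and $\Lambda$-Lipschitz. On $[0,r_0]$, its derivative is $\Lambda$-Lipschitz and at most $-1/\Lambda$.

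Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $d,\Lambda,\tau$. Throughout, $n$ is large. "With high probability" means with probability $1-n^{-\omega(1)}$.

### 2.1 Setup

Let $A=7d(d+2)^2$, and let $\tau_0>0$ be sufficiently small in terms of $d$ and $\tau$. Define
$$K=k^{\tau_0},\quad \varepsilon=K^A\varepsilon_*,\quad r=K^{-1},\quad \ell=K^{-2},\quad \theta=K^{-3},\quad h=\sqrt{\theta\varepsilon}.$$
Every fixed power of $\log n$ is $K^{o(1)}$. Since $k\le n$, we have $\varepsilon_*\le k^{-1/(d+1)}$. We may thus assume $\varepsilon\le K^{-10}$ and $(A+6)\tau_0\le\tau$. It follows that
$$k\varepsilon^2\ge K^{2A},\qquad nk\varepsilon^{d+1}\ge K^A,\qquad n\varepsilon^{(d+1)/2}\ge K^A,\qquad K^3\varepsilon\le h\le\theta^2. \tag{1}$$

Split the vertices into nearly equal blocks $V_0,U,V_1,\dots,V_m$, where $m=\lceil1/\tau_0\rceil$. We often write $b$ for $X_b$.

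### 2.2 Basic concentration events

**Lemma 2.3.** *Each of the following holds with high probability.*

(a) *Every ball of radius $\rho\in[(\log^2n/n)^{1/d},r_0]$ contains at least $cn\rho^d$ points of each block.*

(b) *A set $E$ chosen independently of a block, with $\mu(E)\ge\log^2n/n$, contains at least $cn\mu(E)$ points of that block.*

(c) *Let $w_{ab}$ be weights on pairs which, given the points, are independent of the corresponding observations. If $\|w\|_1\le C$ and $\|w\|_\infty\le s\xi^2/\log^2n$ with $\xi\le1$, then*
$$\Big|\sum w_{ab}\big(Z_{ab}/s-p(|ab|)\big)\Big|\le\xi .$$

*Proof.* Part (b) is Chernoff's bound. Part (a) follows by applying it to nets at dyadic radii. These nets have polynomial size by Assumption 2.2.

For (c), the $j$th absolute moment of $Z_{ab}/s-p(|ab|)$ is at most $j!\,C^js^{1-j}$. Bernstein's inequality bounds the failure probability by $2\exp(-cs\xi^2/\|w\|_\infty)$. ∎

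We use (b) and (c) only polynomially many times, and we work on the intersection of the resulting events.

## 3. Geometric comparison tools

**Lemma 3.1 (Hinges).** *Let $\gamma$ be a segment of length $r_0$ starting at $z$, and let $0<|zb|\le r_0$.*

(a) *If $b$ is within $\zeta$ of $\gamma$ and $0\le t\le|zb|/2$, then*
$$t+|\gamma(t)b|-|zb|\le Ct\,\zeta^2/|zb|^2 .$$

(b) *If $\rho\le r_0$, $|zb|\ge\rho/8$ and $|zb|+|b\gamma(\rho)|-\rho\le\delta$, then*
$$\big|b\,\gamma(|zb|)\big|\le C|zb|\sqrt{\delta/\rho}.$$

*Proof.* Let $\sigma$ be a segment of length $r_0$ from $z$ through $b$.

In (a), the triangle inequality gives $|b\,\gamma(|zb|)|\le2\zeta$. The first part of (M2) gives $\angle\le C\zeta/|zb|$, and the second part gives the claim.

In (b), take $t=\rho/8$. Then $t+|\sigma(t)\gamma(\rho)|-\rho\le\delta$, so $\angle^2\le C\delta/\rho$. Now use the first part of (M2). ∎

**Lemma 3.2 (Lenses).** *Let $\ell\le r_0/10$, $\delta\le\ell/2$, $\big||ee'|-3\ell\big|\le\delta$ and $u\in[\ell,2\ell]$. Then*
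$$\mu\{b:\ |eb|\le u+2\delta,\ |be'|\le3\ell-u+2\delta\}\ge c\,\ell^{(d-1)/2}\delta^{(d+1)/2}.$$

*Proof.* Let $z$ lie on a segment from $e$ to $e'$, with $|ez|=u$. The sum of the distances to $e$ and $e'$ is minimal at $z$. So in the chart at $z$, their gradients at $z$ are opposite vectors $\pm g$, with $|g|\le\Lambda$.

By (M3), the set contains a box with side $c\delta$ along $g$ and side $c\sqrt{\delta\ell}$ in the other directions. This box contains $c(\ell/\delta)^{(d-1)/2}$ disjoint balls of radius $c\delta$. Apply Assumption 2.2. ∎

**Proposition 3.3 (Examples).** *Assumption 2.1 holds, with $\Lambda$ depending only on $d$ and $\Lambda_0$, for each of the following closed connected manifolds of diameter at most $\Lambda_0$.*

(a) *Riemannian manifolds with $|\mathrm{sec}|\le\Lambda_0$ and injectivity radius at least $1/\Lambda_0$.*

(b) *Smooth reversible Finsler manifolds $(M,F)$ in which every point is the center of a coordinate ball of radius $1/\Lambda_0$ where $E=F^2/2$ satisfies*
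$$\Lambda_0^{-1}I\le E_{vv}\le\Lambda_0I,\qquad |E_x|,\,|E_{xx}|,\,|E_{xv}|\le\Lambda_0\qquad(|v|=1).$$

The proof is in Appendix B.

## 4. Short-range distance estimation

**Lemma 4.1 (Landmarks).** *From the observations inside $V_0$, one can compute in polynomial time a family of at most $n$ sets $B_v\subseteq V_0$ such that, with high probability:*

- *$B_v$ lies within $\theta^2$ of $X_v$;*
- *$|B_v|\ge nK^{-A}$;*
- *the centers $X_v$ form a $\theta^2$-net of $M$.*

The proof is in Appendix A.

A *site* is a probability vector $w$ on the vertices outside $V_0$, together with an unobserved location $x\in M$. We require that $w$ is supported within $Ch$ of $x$, and that
$$\Big|\sum_aw_a\,p(|ab|)-p(|xb|)\Big|\le\frac{Ch^2}{|xb|}\qquad\text{whenever }\theta^{3/2}\le|xb|\le r_0/2. \tag{2}$$
Each vertex outside $V_0$ is a site. We denote a site by its location.

For a landmark set $B$, put
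$$N_B(x)=\sum_aw_a\,\frac1{s|B|}\sum_{b\in B}Z_{ab}.$$
By (1) and Lemma 2.3(c), each inner average is within $\varepsilon$ of its conditional mean. This conclusion therefore holds for all sites at once, however their weights were chosen. Define
$$\mathcal B(y)=\{B:\ \theta\le\max_{B'}N_{B'}(y)-N_B(y)\le3\theta\},\qquad \Delta(x,y)=\max_{B\in\mathcal B(y)}\big(N_B(y)-N_B(x)\big).$$

**Lemma 4.2.** *Let $R_0=-p'(0)$. There is $c_0>0$ such that, for all sites $x,y$,*
$$\Delta(x,y)=R_0|xy|+O(\theta|xy|+\varepsilon)\quad\text{if }|xy|\le c_0\theta,$$
*and $\Delta(x,y)\ge c\theta$ otherwise.*

*Proof.* We have $N_{B_v}(y)=p(|yX_v|)+O(\theta^2)$, and so $\max_BN_B(y)=p(0)+O(\theta^2)$. Thus every $B\in\mathcal B(y)$ is at distance $\asymp\theta$ from $y$.

Define $r_*\asymp\theta$ by $p(0)-p(r_*)=2\theta$. Every point at distance $r_*$ from $y$ has a member of $\mathcal B(y)$ inside its $2\theta^2$-neighborhood.

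Put $D=|xy|$. When $D\le r_0/2$, let $\gamma$ be a segment from $x$ through $y$, and let $B_*$ be such a member for the point $\gamma(D+r_*)$.

Suppose $D\le c_0\theta$ with $c_0$ small. All distances from $x$ and $y$ to $B\in\mathcal B(y)$ are $\asymp\theta$, and $p'=-R_0+O(\theta)$ in this range. By (2),
$$N_B(y)-N_B(x)=\frac{R_0}{|B|}\sum_{b\in B}(|xb|-|yb|)+O(\theta D+\varepsilon).$$
Every summand is at most $D$. For $B=B_*$, every summand is at least $D-CD\theta^2$ by Lemma 3.1(a).

If $c_0\theta<D\le r_0/2$, the set $B_*$ gives $p(r_*)-p(r_*+D)-O(\theta^2)\ge c\theta$. If $D>r_0/2$, every $B\in\mathcal B(y)$ gives a difference of at least $c$. ∎

The sample is too sparse to be an $\varepsilon$-net. We fill the gaps with weighted averages of vertices.

**Lemma 4.3 (Probes).** *From the edges between $U$ and the landmarks, one can compute $n^{O(d)}$ sites, called probes, with the following properties.*

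- *Their weights are supported in $U$ and satisfy $\|w\|_\infty\le C/(nh^d)$.*
- *Their locations form an $\varepsilon$-net of $M$.*

*Moreover, each vertex $v\notin V_0$ can be assigned a probe $\pi(v)$ with $|X_v\,\pi(v)|\le C\varepsilon$, using in addition only the edges from $v$ to $V_0$.*

*Proof.* For $u\in U$, let $U_u=\{a\in U:\Delta(a,u)\le h\}$. By Lemma 4.2, this set lies within $Ch$ of $u$ and contains all vertices of $U$ within $ch$ of $u$. By (1) and Lemma 2.3(a), $|U_u|\ge cnh^d$.

The probes are the mixtures
$$w=\sum_{i=1}^{2d}\lambda_i\operatorname{Unif}(U_{u_i}),$$
where $\Delta(u_i,u_1)\le C'h$ for a large constant $C'$, and $\lambda$ is a probability vector with entries in $\lceil1/h\rceil^{-1}\mathbb Z$. The location $x$ is the barycenter of $w$ in the chart at $X_{u_1}$. The linear term in Taylor's formula averages to zero, so (M3) gives (2). It gives the same estimate with $p$ replaced by the identity.

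To check the net property, fix $z\in M$. In the chart at $z$, choose the $u_i$ within $h$ of the $2d$ points on the coordinate axes at distance $C''h$ from the origin. If $C''$ is large, the origin lies in the convex hull of the barycenters of the sets $U_{u_i}$. Rounding the coefficients gives a probe whose barycenter in this chart is $O(h^2)$.

Let $x$ be the location of this probe. Extend a segment from $x$ through $z$ to a point $b$ with $|zb|=r_0/4$. Taylor's formula in the two charts shows that $\sum_aw_a|ab|$ equals both $|xb|+O(h^2)$ and $|zb|+O(h^2)$. Hence $|xz|=O(h^2)\le\varepsilon$.

Finally, let $\pi(v)$ minimize $\Delta(v,\cdot)$ over the probes, and apply Lemma 4.2. ∎

## 5. Track and beam extraction

**Definition 5.1.** A function $\tilde d$ on pairs of probes is an *$(L,\eta)$-estimate with dilation $R$* if
$$\big|\tilde d(x,y)-R|xy|\big|\le\eta\,(1+|xy|/L)\qquad\text{for all probes }x,y.$$

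All dilations below lie in $[1/(2\Lambda),2\Lambda]$. The next proposition is the main step. It reaches distances $K$ times longer while losing only a constant factor in accuracy.

**Proposition 5.2 (Comparison at the next scale).** *Let $\tilde d$ be an $(L,\eta)$-estimate with dilation $R$, where $\tilde d$ and $R$ do not depend on the block $V_j$. Suppose that*
$$\varepsilon\le\eta\le h,\qquad L\le K^{-3},\qquad \kappa:=\eta/L\le K^{-2}.$$
*Using the edges from $V_j$ to $U\cup V_0$, one can compute in time $n^{O(d)}$ a statistic $S$ such that, with high probability,*
$$S(x,y)=Q(R|xy|)+O(\eta)\qquad\text{for all probes with }\tilde d(x,y)\le3KL.$$
*Here $Q$ is an unknown function, the same for all pairs, with $Q'\asymp1$ on $[0,4KL]$.*

*Proof.* Multiply the metric by $R$ and reparametrize $p$ accordingly. This changes only constants, so we may assume $R=1$. For $b\in V_j$, set $\tilde d(\cdot,b)=\tilde d(\cdot,\pi(b))$, and likewise in the other argument.

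Put $\delta=\kappa\ell\ge\eta$. The error of $\tilde d$ is:

- $O(\eta)$ at distances $O(L)$;
- $O(\delta)$ at distances $O(\ell)$;
- $O(\kappa r)$ at distances $O(r)$.

The constants $C_1,\dots,C_4$ below are chosen sufficiently large, in this order.

**Step 1. Tracks.** Let $T=h\mathbb Z\cap[0,L]$. A *track* from a probe $z$ to a probe $z'$ is a family of probes $(z_t)_{t\in T}$ such that
$$|\tilde d(z,z_t)-t|\le C_1\eta,\qquad \tilde d(z_t,z')\le L-t+C_1\eta. \tag{3}$$
For each pair $(z,z')$, fix one track if any exists. Since the probes form an $\varepsilon$-net, a track exists whenever $z'$ is within $\varepsilon$ of the endpoint of a segment of length $L$ from $z$.

The weight $\alpha$ of a track is the average over $t\in T$ of the weights of $z_t$. A vertex $a$ in the support of $z_t$ has $|za|=t+O(h)$, so it occurs for $O(1)$ values of $t$. Since $|T|\ge L/h$,
$$\|\alpha\|_\infty\le\frac{C}{nh^{d-1}L}. \tag{4}$$

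**Step 2. Beams.** A *beam* is a pair of probes $(e,e')$ with $|\tilde d(e,e')-3\ell|\le C_2\delta$. Let $I=(\ell+\delta\mathbb Z)\cap[\ell,2\ell]$. For $u\in I$, define the lens
$$\mathcal L_u=\{b\in V_j:\ \tilde d(e,b)\le u+C_3\delta,\ \ \tilde d(b,e')\le3\ell-u+C_3\delta\}.$$
By the triangle inequality, its members satisfy
$$|eb|=u+O(\delta),\qquad |be'|=3\ell-u+O(\delta). \tag{5}$$

The lens contains all points of $V_j$ in the set of Lemma 3.2, applied with $C\delta$ in place of $\delta$. That set is independent of $V_j$, and its measure is at least $c\ell^d\kappa^{(d+1)/2}$. As $\kappa\ge\varepsilon$, (1) and Lemma 2.3(b) give $|\mathcal L_u|\ge cn\ell^d\kappa^{(d+1)/2}$.

The weight $\beta$ of the beam is the average over $u\in I$ of $\operatorname{Unif}(\mathcal L_u)$. Each vertex lies in $O(1)$ lenses, and $|I|\ge1/\kappa$. Hence
$$\|\beta\|_\infty\le\frac{C}{n\ell^d\kappa^{(d-1)/2}}. \tag{6}$$

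**Step 3. The noise is at most $\varepsilon$.** Define
$$N(\alpha,\beta)=s^{-1}\sum_{a,b}\alpha_a\beta_bZ_{ab}.$$
No edge between $U$ and $V_j$ was used to choose the weights. From (4), (6) and $\kappa\ge\varepsilon/L$,
$$\frac{\|\alpha\|_\infty\|\beta\|_\infty}{s}\le\frac{K^{4d}L^{(d-3)/2}}{nk\,\varepsilon^{d-1}}\le\frac{\varepsilon^2}{\log^2n}.$$
For $d\ge3$, the last inequality follows from $L\le1$ and $nk\varepsilon^{d+1}\ge K^A$. For $d=2$, it follows from $L\ge\varepsilon$ and $nk\varepsilon^4\ge(k\varepsilon^2)^2\ge K^{4A}$.

Apply Lemma 2.3(c), and then (2). Whenever the beam is at distance $\asymp r$ from the track, we obtain
$$N(\alpha,\beta)=\frac1{|T|}\sum_{t\in T}\sum_b\beta_b\,p(|z_tb|)+O(\varepsilon). \tag{7}$$

**Step 4. Admissible beams.** Fix probes $x,y$ with $\tilde d(x,y)\le3KL$. Then $D:=|xy|\le4KL\le4\ell$. Call a beam *admissible* for $(x,y)$ if
$$|\tilde d(y,e)-r|\le C_4\kappa r,\qquad \tilde d(z,e)+\tilde d(e,e')-\tilde d(z,e')\le C_4\kappa r\quad\text{for }z\in\{x,y\}.$$

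For $b\in\mathcal L_u$, use (5) in the inequalities $|ye'|-|be'|\le|yb|\le|ye|+|eb|$. This gives
$$|yb|=r+u+O(\kappa r). \tag{8}$$
Similarly, for $z\in\{x,y\}$,
$$|zb|+|be'|-|ze'|\le|ze|+|eb|+|be'|-|ze'|\le C\kappa r.$$

Let $\sigma$ be a segment from $z$ through $e'$. By Lemma 3.1(b), every vertex $b$ of the beam lies within $Cr\sqrt\kappa$ of $\sigma$. Lemma 3.1(a) then yields
$$L+|\sigma(L)b|-|zb|\le CL\kappa=C\eta. \tag{9}$$

**Step 5. Sliding toward the beam.** For $z\in\{x,y\}$, let $\Phi(z,\beta)$ be the maximum of $N(\alpha,\beta)$ over the tracks starting at $z$.

By (3), every such track satisfies $|z_tb|\ge|zb|-t-C\eta$. A track ending within $\varepsilon$ of $\sigma(L)$ satisfies, by (3) and (9),
$$|z_tb|\le L-t+|\sigma(L)b|+C\eta\le|zb|-t+C\eta$$
for all $b$ in the beam. Since $p$ is non-increasing and Lipschitz, (7) gives, for every admissible beam,
$$\Phi(z,\beta)=\frac1{|T|}\sum_{t\in T}\sum_b\beta_b\,p(|zb|-t)+O(\eta). \tag{10}$$

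**Step 6. Maximizing over beams.** Define
$$S(x,y)=\max_{\beta\text{ admissible}}\big(\Phi(y,\beta)-\Phi(x,\beta)\big),$$
$$Q(D)=\frac1{|T||I|}\sum_{t\in T}\sum_{u\in I}\big(p(r+u-t)-p(r+u-t+D)\big).$$
Assumption 2.2 gives $Q'\asymp1$.

The function $g(v)=p(v)-p(v+D)$ is $CD$-Lipschitz in the relevant range. The error in (8) therefore changes it by at most
$$CD\kappa r\le CKL\kappa r=C\eta.$$
Consequently, for every admissible beam,
$$\frac1{|T|}\sum_t\sum_b\beta_b\,g(|yb|-t)=Q(D)+O(\eta). \tag{11}$$
Since $|xb|\le|yb|+D$, equations (10) and (11) show that $S(x,y)\le Q(D)+C\eta$.

For the reverse inequality, let $\gamma$ be a segment from $x$ through $y$. Choose probes $e$ and $e'$ within $\varepsilon$ of $\gamma(D+r)$ and $\gamma(D+r+3\ell)$, respectively. They form an admissible beam.

Apply Lemma 3.1(b) at the point $\gamma(D+r)$, with $\rho=3\ell$, using (5). It shows that every vertex $b$ of this beam is within $C\ell\sqrt\kappa$ of $\gamma$. Lemma 3.1(a), applied at $x$, now gives
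$$0\le D+|yb|-|xb|\le CD\kappa\,\ell^2/r^2\le C\eta.$$
So (10) and (11) give $\Phi(y,\beta)-\Phi(x,\beta)\ge Q(D)-C\eta$ for this beam.

Tracks and beams are indexed by pairs of probes, so the computation takes time $n^{O(d)}$. ∎

## 6. Distance calibration

We remove the unknown function $Q$ by the bisection method of [FMR25].

**Lemma 6.1.** *In the setting of Proposition 5.2, there is $R'=R(1+O(\kappa))$ such that one can estimate $R'|xy|$ with error $O(\eta\log n)$ for all probes with $\tilde d(x,y)\le\frac32KL$.*

*Proof.* Again take $R=1$. Choose probes $o_0,o_1$ with $1.9KL\le\tilde d(o_0,o_1)\le2.1KL$. Put $D=|o_0o_1|$ and $J=\lceil\log_2(KL/\eta)\rceil=O(\log n)$.

Define $o_t$ for $t\in2^{-J}\mathbb Z\cap[0,1]$ by successive bisection. If $t,t'$ are adjacent at one level, let $o_{(t+t')/2}$ minimize
$$\max\{S(o_t,z),\,S(z,o_{t'})\}$$
over the probes $z$ for which both values are defined.

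Some probe is within $\varepsilon$ of a true midpoint, and $Q'\asymp1$. Hence both new distances are at most $|o_to_{t'}|/2+C\eta$. By induction, adjacent points at level $i$ are at distance at most $2^{-i}D+2C\eta$.

Each of $[0,t]$ and $[t,1]$ is a union of at most $J+1$ dyadic intervals. Therefore
$$|o_0o_t|\le tD+O(J\eta),\qquad |o_to_1|\le(1-t)D+O(J\eta).$$
These two distances sum to at least $D$, so $|o_0o_t|=tD+O(J\eta)$.

A pair with $\tilde d(x,y)\le\frac32KL$ has $|xy|\le D$. Choose $t$ to minimize $|S(o_0,o_t)-S(x,y)|$. The marks $tD$ have spacing $O(\eta)$, so $|xy|=tD+O(J\eta)$. Output $t\,\tilde d(o_0,o_1)$, and take $R'=\tilde d(o_0,o_1)/D$. ∎

## 7. Extending the estimate to all pairs

**Lemma 7.1.** *Let $\varepsilon\le\eta\le cL$. Suppose $R|xy|$ is estimated within $\eta$ on a set of pairs of probes that includes all pairs with $R|xy|\le L$. Give each of these pairs the weight "estimate plus $\eta$". Then the shortest-path distance is an $(L,C\eta)$-estimate with dilation $R$.*

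*Proof.* Each weight is at least $R$ times the true distance, which gives the lower bound. For the upper bound, cut a segment from $x$ to $y$ into $O(1+|xy|/L)$ pieces of length at most $L/(2R)$. Move each cut point to a probe within $\varepsilon$. Each piece contributes an error $O(\eta)$. ∎

*Proof of Theorem 1.1.*

**Step 1. Initialization.** Put $L_0=\varepsilon/\theta=K^3\varepsilon$. By Lemma 4.2, the pairs of probes with $\Delta\le2L_0$ include all those with $R_0|xy|\le L_0$. On these pairs, $\Delta=R_0|xy|+O(\varepsilon)$. Lemma 7.1 gives an $(L_0,C\varepsilon)$-estimate with dilation $R_0$, for which $\kappa=O(K^{-3})$.

**Step 2. Iteration.** While $L\le K^{-3}$, apply Proposition 5.2 with a fresh block $V_j$, followed by Lemmas 6.1 and 7.1. This replaces $(L,\eta)$ by $(KL,C\eta\log n)$.

Since $L_0\ge k^{-1/2}$, there are at most $m$ rounds. Throughout, we therefore have
$$\eta\le(C\log n)^{m+1}\varepsilon\le K^{1/2}\varepsilon\le h.$$
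The ratio $\kappa$ decreases in each round, and the dilation remains $R_0(1+o(1))$. So the hypotheses of Proposition 5.2 continue to hold.

At the end $L>K^{-3}$, and the error on all pairs of probes is at most $CK^3\eta\le K^4\varepsilon$.

**Step 3. Vertices.** Divide the final estimate by its maximum over pairs of probes, and evaluate it at $(\pi(u),\pi(v))$. For $u,v\notin V_0$, this estimates $|X_uX_v|/\operatorname{diam}M$ with error $O(K^4\varepsilon)$.

Run the procedure three times, with a different block serving as $V_0$ each time. Every pair avoids $V_0$ in at least one run.

**Step 4. Known link.** In the last round, $L>K^{-4}$ and hence $\kappa\le K^4\eta$. Written in the original units, (8) and (10) say that, for any admissible beam,
$$\Phi(y,\beta)=\frac1{|T||I|}\sum_{t,u}p\Big(\frac{r+u-t}{R}\Big)+O(\kappa r).$$
The average on the right has derivative $\asymp r$ in $R$. If $p$ is known, this determines $R$, and hence the final dilation, within $O(\kappa)$. We then divide by this estimated dilation instead of by the maximum.

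In both cases the error is $O(K^5\varepsilon)$, which is at most $K^{A+6}\varepsilon_*\le k^\tau\varepsilon_*$. ∎

## 8. Lower bound

We use Le Cam's two-point method [Tsy09]. For the link in Theorem 1.2, changing one distance by $t$ changes the law of that edge by at most $Cst^2$ in Kullback–Leibler divergence.

*Proof of Theorem 1.2.* It suffices to treat the two terms of $\varepsilon_*$ separately.

**Step 1. Two metrics.** Put $\xi=(nk)^{-1/(2d+2)}$. Write $x=(x_1,x_\perp)$, with $x_\perp\in[-\frac12,\frac12)^{d-1}$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For a small constant $a\le1/40$, define
$$F_0(x,v)=|v|,\qquad F_1(x,v)=|v|\Big(1+a\xi^2\,\chi\Big(\frac{|x_\perp|}{\xi}\Big)\,\chi\Big(\frac{|v_\perp|}{\xi|v|}\Big)\Big).$$
On $|v|=1$, the derivatives of $F_1-F_0$ up to order two are $O(a)$. Both metrics therefore satisfy Proposition 3.3(b), with constants independent of $n$. Let $d_0$ and $d_1$ be their distance functions.

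**Step 2. Few pairs are affected.** We have $0\le d_1-d_0\le Ca\xi^2$. If $d_1(x,y)\ne d_0(x,y)$, then a shortest straight segment from $x$ to $y$ meets $\{|x_\perp|\le\xi\}$ and has $|v_\perp|\le\xi|v|$. This forces $|x_\perp|,|y_\perp|\le C\xi$, an event of probability $O(\xi^{2d-2})$.

Reveal the latent points. The divergence between the two experiments is at most
$$Csn^2\xi^{2d-2}a^2\xi^4=Ca^2.$$
For small $a$, Pinsker's inequality bounds their total variation distance by $1/4$.

**Step 3. Some pair is changed by order $\xi^2$.** Suppose $|x_\perp|,|y_\perp|\le\xi\sqrt{a/80}$, and that the separation of $x$ and $y$ along the first circle is $\lambda\in[\frac14,\frac13]$. Then
$$d_0(x,y)\le\lambda+a\xi^2/10.$$

Parametrize an $F_1$-shortest curve by Euclidean arclength, with velocity $v$. Its Euclidean length is at most $1$. Since $1-|v_1|\ge|v_\perp|^2/2$, this length is at least $\lambda+\frac12\int|v_\perp|^2$.

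If $\int|v_\perp|^2\ge\xi^2/100$, then $d_1(x,y)\ge\lambda+\xi^2/200$. Otherwise the curve stays in $\{|x_\perp|\le\xi/2\}$, and $|v_\perp|\le\xi/2$ outside a set of length $1/25$. It then pays the full surcharge over a length at least $1/5$. In both cases,
$$d_1(x,y)\ge\lambda+a\xi^2/5\ge d_0(x,y)+a\xi^2/10.$$

As $\xi\ge n^{-1/(d+1)}$, we have $n\xi^{d-1}\to\infty$. So the sample contains such a pair with probability $1-o(1)$.

**Step 4. Dilation does not help.** With probability $1-o(1)$, the sample also contains an unaffected pair at distance at least $1/4$. Suppose that $R\hat d$ and $R'\hat d$ were uniformly within $c\xi^2$ of $d_0$ and $d_1$, respectively. The unaffected pair would give $R'/R=1+O(c\xi^2)$. For small $c$, this contradicts Step 3.

The two success events are thus disjoint outside an event of probability $o(1)$. Under one of the two metrics, the failure probability is at least $\frac12(1-\frac14)-o(1)>\frac13$. This proves the bound $c(nk)^{-1/(d+1)}$.

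**Step 5. The bound $k^{-1/2}$.** On the flat torus, compare a configuration with the one obtained by translating $X_1$ by $ak^{-1/2}$ along the first axis. Both configurations have the prescribed law. The divergence between their edge laws is at most $Cns\,a^2/k=Ca^2$.

With probability $1-o(1)$, some sample point lies at distance about $1/4$ from $X_1$, in a direction close to that axis. Its distance to $X_1$ changes by at least $ak^{-1/2}/2$. Pairs not involving $X_1$ are unchanged, so the argument of Step 4 applies. ∎

## Appendix A. Probability estimates

*Proof of Lemma 4.1.* Split $V_0$ into halves $V'$ and $V''$. On $V'\times V'$, put $Y=Z/s$ with zero diagonal, and $P=(p(|aa'|))$.

**Step 1. Denoising $Y$.** Apply the subexponential matrix Bernstein inequality [Tro12, Theorem 6.2], with variance parameter $Cn/s$ and scale $C/s$. It gives $\|Y-P\|_{\rm op}\le nk^{-1/3}$ with high probability.

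Let $q=\lceil k^{1/3}\rceil$. Partition $M$ into at most $q$ cells of diameter $Cq^{-1/d}$. This gives a matrix $P_q$ of rank at most $q$ with $\|P-P_q\|_F\le Cnq^{-1/d}$.

Let $\widehat P$ be a best approximation of $Y$ of rank at most $q$ in Frobenius norm. Then
$$\|\widehat P-P_q\|_F^2\le2\langle Y-P_q,\widehat P-P_q\rangle\le2\big(\sqrt{2q}\,\|Y-P\|_{\rm op}+\|P-P_q\|_F\big)\|\widehat P-P_q\|_F.$$
Hence $\|\widehat P-P\|_F\le Cnk^{-1/(3d)}$. Clip the entries of $\widehat P$ to $[-\Lambda,\Lambda]$, which preserves this bound.

**Step 2. Signatures.** For $v\in V''$, define vectors on $V'$ by
$$g_v=(p(|av|))_{a\in V'},\qquad f_v=Pg_v/|V'|,\qquad \hat f_v=\widehat PZ_{\cdot v}/(s|V'|).$$
Let $\|\cdot\|$ be the root mean square norm on $V'$. Step 1 and Lemma 2.3(c) give $\|\hat f_v-f_v\|\le Ck^{-1/(3d)}$. Also $\|f_v-f_w\|\le C|vw|$.

Suppose $|vw|\ge\delta:=\theta^2$. On $B(X_v,\delta/4)$ we have $g_v-g_w\ge c\delta$, so $\|g_v-g_w\|^2\ge c\delta^{d+2}$. The function
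$$\phi(z)=|V'|^{-1}\sum_{a\in V'}p(|za|)\big(g_v(a)-g_w(a)\big)$$
is $C$-Lipschitz and restricts to $f_v-f_w$ on $V'$. It satisfies $\phi(X_v)-\phi(X_w)=\|g_v-g_w\|^2$. Thus $|\phi|\ge c\delta^{d+2}$ on some ball of radius $c\delta^{d+2}$. By Lemma 2.3(a),
$$\|f_v-f_w\|\ge c\,\delta^{(d+2)^2/2}.$$

**Step 3. Clusters.** Put $\zeta=\delta^{(d+2)^2}$. For small $\tau_0$, we have $k^{-1/(3d)}=o(\zeta)$. Define
$$B_v=\{w\in V'':\|\hat f_v-\hat f_w\|\le\zeta\}.$$
By Step 2, this set lies within $\theta^2$ of $X_v$ and contains all vertices of $V''$ within $c\zeta$ of $X_v$. Lemma 2.3(a) gives $|B_v|\ge cn\zeta^d\ge nK^{-A}$, as well as the net property. ∎

## Appendix B. Geometric estimates

*Proof of Proposition 3.3.* In both cases we take $r_0$ sufficiently small in terms of $d$ and $\Lambda_0$.

**Riemannian case.** Property (M1) follows from the injectivity radius bound.

For (M2), let $\angle$ be the Riemannian angle. In a space of constant curvature, the side $x$ opposite a small hinge with sides $t\le\rho$ satisfies $x^2-(\rho-t)^2\asymp t\rho\angle^2$. Two-sided hinge comparison [CE08] transfers this estimate to $M$, and it implies both parts of (M2).

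For (M3), use as coordinates the distances to $d$ points placed at a fixed small distance from $z$ in orthogonal directions. Their gradients are orthonormal at $z$, and their Hessians are bounded by Hessian comparison. On a smaller ball, they form a bi-Lipschitz chart with bounded Christoffel symbols. Hessian comparison for $|b\,\cdot|$ then gives (M3).

**Finsler case.** Let $H(x,\xi)$ be the Legendre transform of $E$. The identities
$$H_{\xi\xi}=E_{vv}^{-1},\qquad H_{x\xi}=-E_{xv}E_{vv}^{-1},\qquad H_{xx}=-E_{xx}+E_{xv}E_{vv}^{-1}E_{vx}$$
show that $H$ is uniformly convex in $\xi$. They also show that the geodesic system $\dot x=H_\xi$, $\dot\xi=-H_x$ is uniformly Lipschitz on bounded sets.

Consider two solutions from the same point, with bounded initial covectors differing by $\zeta$. Write $\delta x,\delta\xi$ for their differences. Gronwall's inequality and uniform convexity give, for small $t$,
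$$|\delta x(t)|\le Ct|\zeta|,\qquad |\delta\xi(t)-\zeta|\le Ct|\zeta|,\qquad \langle\delta x(t),\zeta\rangle\ge ct|\zeta|^2.$$
So the exponential map, as a function of the initial covector, is uniformly bi-Lipschitz on a ball of fixed radius. Minimizing geodesics exist, and this injectivity shows that all short geodesics minimize. We obtain (M1). We also obtain the first part of (M2), with $\angle$ the Euclidean distance between the initial unit covectors.

The differential of $|b\,\cdot|$ at $x$ is the terminal unit covector of the geodesic from $b$ to $x$. When that geodesic is parametrized on $[0,1]$, its terminal covector is a Lipschitz function of $x$ and has size $\asymp|bx|$. Normalizing it gives (M3).

It remains to prove the second part of (M2). Put $b=\sigma(\rho)$ and $f(t)=t+|\gamma(t)b|-\rho$. At $\gamma(t)$, let $\xi_t$ be the unit covector of $\gamma$, and let $\zeta_t$ be the unit covector pointing to $b$. Then
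$$f'(t)=1-\langle\zeta_t,H_\xi(\xi_t)\rangle=H(\zeta_t)-H(\xi_t)-\langle\zeta_t-\xi_t,H_\xi(\xi_t)\rangle\asymp|\zeta_t-\xi_t|^2.$$

For $t\le\rho/2$, the distance $\rho_t=|\gamma(t)b|$ is $\asymp\rho$. The first part of (M2), applied at $\gamma(t)$, gives
$$|\zeta_t-\xi_t|\asymp|b\,\gamma(t+\rho_t)|/\rho.$$
By the triangle inequality, $|b\,\gamma(t+\rho_t)|$ and $|b\,\gamma(\rho)|$ are within a factor $2$ of each other. Hence $f'(t)\asymp\angle^2$. Since $f(0)=0$, integration completes the proof. ∎
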